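\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\z}{{\bf z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Exact generalization errors of convex kernel methods for high-dimensional spherical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning rates cannot separate many kernel methods on the sphere $\mathbf S^d$. This paper determines the generalization error itself when $d$ is large. We prove that the convex Gaussian min-max formula for regularized risk minimization extends to every isotropic feature map whose quadratic forms concentrate. The formula holds for all convex Lipschitz losses and all convex penalties with bounded domain. It needs no model for the response and no central limit theorem for the features. As a consequence, we obtain the exact errors of support vector machines, kernel logistic regression and robust kernel regression at every polynomial sample size $m\sim d^k$: the estimate is asymptotically a deterministic polynomial plus a Gaussian random spherical harmonic. We also prove that least squares with a convex penalty, including $l^q$ regularization $(q\ge1)$ with needlet kernels at given centers, is asymptotically equivalent to denoising in white noise.
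\end{abstract}

\end{frontmatter}

\section{Introduction}

Spherical data arise in geophysics and cosmology, where the dimension is small, and whenever feature vectors are normalized, where it is large. Kernel methods are a standard tool in both cases. For the needlet kernel \cite{NPW}, Lin \cite{Lin} showed that kernel ridge regression (KRR) and all $l^q$ kernel regularization schemes with $0<q\le2$ share the same almost optimal learning rate. Rates therefore do not tell us how the loss, the penalty or the kernel affects generalization. For that we need the value of the error. This is particularly so in high dimension, where the number $m$ of samples is often comparable with the number of spherical harmonics being fitted.

Exact errors are well understood for KRR. At the scales $m\sim d^k$ they were found in \cite{XHMLP}, following \cite{GMMM}; see also \cite{HLM,MSa}. These works rely on the closed form of the estimate. For other losses and penalties, the main tool is Gordon's inequality \cite{Gordon} and its convex refinement \cite{Stojnic,TOH}, which require Gaussian features. Universality theorems transfer the Gaussian answer to features with independent coordinates \cite{HS} or with asymptotically normal projections \cite{HL,MS}. For recovery from linear measurements, see \cite{ASH}.

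Spherical harmonics have neither property, and the Gaussian answer can be wrong for polynomial features. Wen, Hu, Lu, Fan and Misiakiewicz \cite{WHLFM} demonstrated this and proved a corrected formula. They treat random features with a ridge penalty at the scale $m\sim d^2$, for responses that depend on finitely many nearly Gaussian polynomials, and they announce an extension to higher scales. Ellipsoid fitting, another problem at the quadratic scale, is studied in \cite{KS}. A non-Gaussian min-max formula, in which the prediction is a deterministic part plus an independent Gaussian, was derived heuristically in \cite{YLTL}. To our knowledge, no proof has been available for general convex methods at all polynomial scales.

The aim of this paper is to prove such a formula in a form that needs almost nothing from the features. Theorem \ref{T1} shows that convex empirical risk minimization is equivalent to a population problem perturbed by one Gaussian vector. The only assumption on the features is that their quadratic forms concentrate, which is the standard hypothesis for the Marchenko--Pastur law \cite{BZ,Yaskov}. On the sphere it follows from the Poincar\'e inequality for all degrees $o(d)$. We then solve the equivalent problem in two cases. Theorem \ref{T2} treats kernel machines with general losses at every scale $m\sim d^k$. Theorem \ref{T3} treats least squares with general penalties, and identifies how $q$ enters the error.

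The proof combines the leave-one-out method \cite{EK} with the adaptive interpolation of Barbier and Macris \cite{BM}. The usual obstacle is to show that a convex problem responds quadratically to one new sample, which normally requires smoothness and delocalization. We add a weak Gaussian linear term to the objective. A new sample only shifts this term, the shift changes its law by a density with bounded second moment, and the quadratic response follows for every convex problem.

The paper is organized as follows. Section 2 collects the facts on spherical kernels that we need. Section 3 presents the general theorem and its application to kernel machines. Section 4 treats $l^q$ regularization. Section 5 contains the proofs, and Section 6 discusses the scope of the results.

\section{Spherical kernels in high dimension}

Let $\omega$ be the uniform probability measure on $\mathbf S^d$, $d\ge2$. Denote by $\mathbf H_j^d$ the space of spherical harmonics of degree $j$, by $D_j$ its dimension, and put $\Pi_n^d=\bigoplus_{j\le n}\mathbf H_j^d$. The numbers $D_j$ increase with $j$, and $D_j=(1+o(1))d^j/j!$ for fixed $j$. By the addition formula, the reproducing kernel of $\mathbf H_j^d$ in $L^2(\omega)$ is $D_jP_j(x\cdot x')$, where $P_j$ is the Legendre polynomial with $P_j(1)=1$. We consider kernels
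\begin{equation}\label{kernel}
K(x,x')=\sum_{j\ge0}\mu_jP_j(x\cdot x'),\qquad \mu_j\ge0,\quad\sum_j\mu_j=1.
\end{equation}
Their Hilbert spaces have norm $\|f\|_K^2=\sum_jD_j\mu_j^{-1}\|f_j\|_{L^2(\omega)}^2$, where $f_j$ is the component of $f$ in $\mathbf H_j^d$. Up to normalization, the needlet kernel
$$
K_n(x,x')=\sum_j\eta(j/n)D_jP_j(x\cdot x')
$$
is of this form. Here $\eta$ is a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and supported in $[0,2]$.

Now let $\rho_X$ be a probability measure on any space. Let $V\subset L^2(\rho_X)$ have dimension $p$ and an orthonormal basis $\phi=(\phi_1,\dots,\phi_p)$. Define
\begin{equation}\label{nu}
\nu(V):=\sup_A\frac1p\int\big|\ip{\phi(x)}{A\phi(x)}-\tr A\big|\,d\rho_X,
\end{equation}
where $A$ ranges over the symmetric matrices with $\|A\|_{op}\le1$. This number does not depend on the basis. The following lemma shows that it is small for spherical polynomials.

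\begin{lemma}\label{Lnu}
Let $V\subset\Pi_n^d$ be a sum of spaces $\mathbf H_j^d$, and let $\rho_X$ have a density between $1/D$ and $D$ with respect to $\omega$. Then
$$
\nu(V)\le2D^{3/2}\sqrt{n(n+d-1)}/d .
$$
\end{lemma}

\begin{proof}
First let $\rho_X=\omega$. Then $|\phi(x)|^2=p$. By rotation invariance, $|\partial_e\phi(x)|^2$ is the same for all $x$ and all unit tangent vectors $e$. The eigenvalues of $-\Delta$ on $V$ are at most $n(n+d-1)$, so this common value is at most $pn(n+d-1)/d$. Hence
$$
|\nabla\ip{\phi}{A\phi}|^2\le4p^2n(n+d-1)/d,
$$
and the Poincar\'e inequality $\operatorname{Var}h\le d^{-1}\int|\nabla h|^2d\omega$ gives the claim. For general $\rho_X$, orthonormalizing the basis multiplies $\|A\|_{op}$ by at most $D$, and changing the measure multiplies variances by at most $D$.
\end{proof}

We also use two known results. The first follows from hypercontractivity on the sphere \cite{MW}. The second is a case of \cite[Proposition 3]{GMMM}.

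\begin{lemma}\label{Lhyp}
There is $C_n$, independent of $d$, such that $\|f\|_{L^4(\omega)}\le C_n\|f\|_{L^2(\omega)}$ for all $f\in\Pi_n^d$.
\end{lemma}

\begin{lemma}\label{Lgram}
Fix $j>k$, let $m=O(d^k)$, and let $x_1,\dots,x_m$ be independent with law $\omega$. Then $W_j:=(P_j(x_i\cdot x_l))_{i,l=1}^m$ satisfies $\E\|W_j-I\|_{op}\to0$ as $d\to\infty$.
\end{lemma}

\section{Kernel methods with convex losses}

Let $\z=(x_i,y_i)_{i=1}^m$ be independent samples from a distribution $\rho$ with marginal $\rho_X$. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(\rho)$. For a loss $\ell$, the generalization error and the empirical error are
$$
\cE(f):=\int\ell(y,f)\,d\rho,\qquad\cE_\z(f):=\frac1m\sum_{i=1}^m\ell(y_i,f(x_i)).
$$
In $\cE(f)$ we allow $f$ to depend on both $x$ and $y$. We make two assumptions.
\begin{itemize}
\item[(A1)] $\ell(y,\cdot)$ is nonnegative, convex and $L$-Lipschitz, and $\|\ell(y,0)\|\le L$.
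\item[(A2)] The penalty $\Omega:V\to\mathbf R\cup\{\infty\}$ is proper, convex and lower semicontinuous, and $\Omega(f)=\infty$ for $\|f\|>R$.
\end{itemize}
The learning scheme minimizes $\cE_\z+\Omega$ over $V$. Denote its minimum by $T_\z$.

To describe the equivalent problem, let $g=\sum_jg_j\phi_j$ with independent standard normal $g_j$, and put $r_g(f):=\ip gf/\sqrt m$. Define the convex functional
\begin{equation}\label{A}
\cA_g(f):=\inf_{w\in L^2(\rho)}\big\{\cE(f+w)+L(\|w\|-r_g(f))_+\big\}+\Omega(f).
\end{equation}
Since $\cE$ is $L$-Lipschitz, we also have
\begin{equation}\label{A2}
\cA_g(f)=\inf_{\|w\|\le r_g(f)_+}\cE(f+w)+Lr_g(f)_-+\Omega(f).
\end{equation}
Thus the sample is replaced by the population, and overfitting appears as a free correction $w$ of size $r_g(f)$.

\begin{theorem}\label{T1}
Fix $L,R,\kappa>0$. Consider any sequence of problems $(\rho,V,\ell,\Omega,m)$ satisfying (A1) and (A2), with $m\to\infty$, $p\le\kappa m$ and $\nu(V)\to0$.

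(i) We have $\E\big|T_\z-\E\min\cA_g\big|\to0$.

(ii) Suppose also that $\Omega-\frac\gamma2\operatorname{dist}(\cdot,V_0)^2$ is convex, for a fixed $\gamma>0$ and a subspace $V_0$ of dimension $o(m)$. Let $f_\z\in V$ be any estimate with $\E[\cE_\z(f_\z)+\Omega(f_\z)-T_\z]\to0$. Then $\z$, $g$ and a random $f'\in V$ can be defined on one probability space so that
$$
\E\|f_\z-f'\|\to0\qquad\text{and}\qquad\E[\cA_g(f')-\min\cA_g]\to0 .
$$
In particular, if $V_0=\{0\}$, then $\E\|f_\z-\arg\min\cA_g\|\to0$.
\end{theorem}

We add some remarks on Theorem \ref{T1}. For Gaussian features, (\ref{A}) is the limiting form of Gordon's auxiliary problem. In general, $\cE$ keeps the true joint law of $y$ and $f(x)$. This is why the theorem remains valid where Gaussian universality fails. Part (ii) describes the estimate as a function in $L^2(\rho_X)$, so it controls all Lipschitz test errors at once. By Lemma \ref{Lnu}, the theorem applies to $\Pi_n^d$ whenever $n=o(d)$, for every design with a density bounded above and below.

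The condition $\nu(V)\to0$ cannot be dropped. Let $V$ consist of the histograms on $m$ cells of equal mass. Let $y$ be a random sign independent of $x$, let $\ell$ be the hinge loss, and let $\Omega=0$ on the ball of radius $4$. Since $\|(1-yf)_+\|\le1+\|f\|/\sqrt2$, the choice $f=4g/\|g\|$ gives $\min\cA_g=0$ with probability tending to one. But a positive fraction of the cells contain opposite labels, so $T_\z$ stays away from zero.

We now turn to the kernel machine associated with (\ref{kernel}),
\begin{equation}\label{KM}
f_{\z,\lambda}:=\arg\min_f\Big\{\cE_\z(f)+\frac\lambda{2m}\|f\|_K^2\Big\}.
\end{equation}
The kernel may have infinite rank, and no constraint is imposed on $f$. Let $\rho_X=\omega$, fix $k\ge1$, and set
$$
V=\bigoplus_{j\le k,\ \mu_j>0}\mathbf H_j^d,\qquad\alpha=\frac m{D_k},\qquad\gamma=\frac\lambda{\alpha\mu_k},\qquad\zeta=\sum_{j>k}\mu_j .
$$
We assume that no element of $V$ comes close to fitting the responses, in the sense that
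\begin{equation}\label{N}
\cE(f)-\int\min_{|a|\le L}\ell(y,a)\,d\rho\ge c(1+\|f\|),\qquad f\in V.
\end{equation}
Let $\ell_\chi(y,t):=\min_w\{\ell(y,t+w)+w^2/(2\chi)\}$ be the Moreau envelope, with $\ell_0=\ell$. Let $G$ be standard normal and independent of $(x,y)$. For $f\in V$ and $\tau\ge0$, define the deterministic convex functional
\begin{equation}\label{F}
\mathcal F(f,\tau):=\inf_{\E w^2\le\tau^2/\alpha}\E\,\ell_{\zeta/\lambda}\big(y,f(x)+\tau G+w\big)+\frac\lambda{2m}\|f\|_K^2+\frac{\gamma\tau^2}2,
\end{equation}
where $w$ is a function of $(x,y,G)$. Finally, let $\xi$ be the Gaussian random spherical harmonic of degree $k$ with covariance $P_k(x\cdot x')$.

\begin{theorem}\label{T2}
Fix $k\ge1$ and $\lambda,c,L>0$, and let $d\to\infty$. Assume (A1), (\ref{N}), $c\le\alpha\le1/c$ and $\mu_k\ge c$. Assume also that either $\zeta\ge c$, or $\ell(y,\cdot)$ has an $L$-Lipschitz derivative. Then $\mathcal F$ has a unique minimizer $(f_*,\tau_*)$, the number $\tau_*$ stays bounded away from $0$ and $\infty$, and $\z$ and $\xi$ can be coupled so that
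\begin{equation}\label{main2}
\|f_{\z,\lambda}-f_*-\tau_*\xi\|\to0\quad\text{in probability}.
\end{equation}
Consequently, if $\psi(y,\cdot)$ is $1$-Lipschitz and $\psi(y,0)$ is integrable, then
\begin{equation}\label{test}
\int\psi(y,f_{\z,\lambda}(x))\,d\rho-\E\psi(y,f_*(x)+\tau_*G)\to0\quad\text{in probability}.
\end{equation}
For $y=\pm1$, the same holds for the misclassification loss $\psi(y,t)=\mathbf 1_{\{yt\le0\}}$.
\end{theorem}

For the Gaussian kernel of fixed width, $\mu_k$ and $\zeta$ are bounded below for every $k$, so nonsmooth losses are allowed. For the normalized needlet kernel of degree $k$, we have $\mu_k\to1$ and $\zeta=0$. By Lemma \ref{Lhyp}, condition (\ref{N}) holds with suitable $c,L$ for the hinge and logistic losses when $\mathbf P(y=1|x)$ stays away from $0$ and $1$. It holds for the absolute and quantile losses when $\|y\|$ is bounded and the $L^1$ distance from $y$ to $V$ is bounded below. The dependence of $y$ on $x$ is otherwise arbitrary.

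Theorem \ref{T2} separates the roles of the frequencies. Degrees above $k$ are not learned, and they only smooth the loss. Degree $k$ carries all the randomness of the estimate. The deterministic part $f_*$ carries all the non-Gaussian behavior.

\section{$l^q$ kernel regularization with the needlet kernel}

Let $t_1,\dots,t_N\in\mathbf S^d$ be centers that do not depend on $\z$, such as cubature nodes or unlabeled points. The $l^q$ kernel regularization scheme is
\begin{equation}\label{LS}
f_\z\in\arg\min_{f\in V}\Big\{\frac1{2m}\sum_{i=1}^m(y_i-f(x_i))^2+\Omega(f)\Big\}
\end{equation}
with $V=\Pi_{2n}^d$ and, on the ball $\|f\|\le R$,
\begin{equation}\label{lq}
\Omega(f)=\lambda\min\Big\{\sum_{j=1}^N|a_j|^q:\ f=\sum_{j=1}^Na_jK_n(t_j,\cdot)\Big\}.
\end{equation}
For $q\ge1$ this penalty satisfies (A2), whatever $\lambda>0$, $N$ and the centers are.

Let $f_V$ be the orthogonal projection of $y$ onto $V$, and put $\tau_0=\|y-f_V\|$. For $\tau,b>0$, consider the denoiser
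$$
f_{\tau,b}:=\arg\min_{f\in V}\Big\{\frac b2\Big\|f-f_V-\frac{\tau g}{\sqrt m}\Big\|^2+\Omega(f)\Big\}
$$
and the two scalar equations
\begin{equation}\label{SE}
\tau^2=\tau_0^2+\E\|f_{\tau,b}-f_V\|^2,\qquad(1-b)\tau=\E\,r_g(f_{\tau,b}).
\end{equation}

\begin{theorem}\label{T3}
Fix $M,R>0$ and $0<c<1$. Let $m\to\infty$ and $\nu(V)\to0$. Assume that $|y|\le M$, that $\tau_0\ge c$, that $c\|f\|_{L^4(\rho_X)}\le\|f\|$ on $V$, and that $\Omega$ satisfies (A2). Suppose that either

(a) $p\le(1-c)m$, or

(b) $p\le m/c$ and $\Omega$ is $c$-strongly convex.

\noindent Then (\ref{SE}) has a solution. For any solution, $\z$ and $g$ can be coupled so that the estimate (\ref{LS}) satisfies $\E\|f_\z-f_{\tau,b}\|\to0$. Moreover, $\|y-f_\z\|^2-\tau^2\to0$ in probability.
\end{theorem}

By Lemmas \ref{Lnu} and \ref{Lhyp}, the conditions on $V$ hold for $\Pi_{2n}^d$ when $n$ is fixed, $d\to\infty$ and the design density is bounded above and below. Case (a) then covers (\ref{lq}) for all $q\ge1$, including the kernel lasso. Without the constraint $\|f\|\le R$, the estimate has empirical norm at most $2M$. By Lemma \ref{LMZ} below, the constraint is therefore inactive with probability close to one when $R$ is large. Case (b) allows fewer samples than harmonics once a quadratic term is added to the penalty.

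Equations (\ref{SE}) are those known for Gaussian designs \cite{BaM,MM,CMW}. For least squares, spherical harmonics thus behave like Gaussian features under all these penalties, even if the regression function is not a polynomial. The exponent $q$, the cutoff $\eta$ and the centers affect the generalization error only through the two averages in (\ref{SE}). These are the risk and the degrees of freedom of the denoiser.

\section{Proofs}

We use the Gaussian Poincar\'e and concentration inequalities freely \cite{BLM}. Let $\ell^*$ be the convex conjugate of $\ell$ in the second variable. Then
\begin{equation}\label{dual}
\ell_\chi(y,t)=\max_{|u|\le L}\{-ut-\ell^*(y,-u)-\chi u^2/2\}.
\end{equation}
The envelope satisfies (A1), and $\ell-\chi L^2/2\le\ell_\chi\le\ell$. A maximizer $u$ in (\ref{dual}) satisfies
\begin{equation}\label{prox}
-u\in\partial\ell(y,t+\chi u),\qquad\ell_\chi(y,t)=\ell(y,t+\chi u)+\chi u^2/2 .
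\end{equation}
For $\chi>0$ we have $u=-\ell_\chi'(y,t)$. This derivative is $\chi^{-1}$-Lipschitz, and it is $\beta$-Lipschitz if $\ell'$ is. Put $\cE^\chi(f)=\int\ell_\chi(y,f)\,d\rho$. We identify $V$ with $\mathbf R^p$, so that $f(x)=\ip f{\phi(x)}$.

\subsection{Proof of Theorem \ref{T1}}

We replace the samples, one at a time, by a population term and a Gaussian term. The strength of each Gaussian term is free, and two choices of these strengths give matching bounds. We begin with a concentration estimate.

\begin{lemma}\label{Lconc}
Let $\Theta$ satisfy (A2), let $I\subset\{1,\dots,m\}$, and put
\begin{equation}\label{Fcav}
F(f)=\sum_{j\in I}\ell(y_j,f(x_j))+\Theta(f).
\end{equation}
With $S=\min F$ and $B=L(1+R)$, we have $\operatorname{Var}S\le mB^2$ and $\E e^{-t(S-\E S)}\le e^{t^2mB^2/2}$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $S_j$ and $f_j$ be the minimum and a minimizer when the $j$th term is omitted. Then $0\le S-S_j\le\ell(y_j,f_j(x_j))$. Write $\E_j$ for conditional expectation given the first $j$ samples, and put $X_j=\E_j(S-S_j)$. Since $f_j$ is independent of the $j$th sample, $\E_{j-1}X_j^2\le B^2$. The martingale differences of $S$ are $X_j-\E_{j-1}X_j$, which gives the variance bound. Since $X_j\ge0$,
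$$
\E_{j-1}e^{-tX_j}\le1-t\E_{j-1}X_j+t^2B^2/2\le\exp(-t\E_{j-1}X_j+t^2B^2/2).
$$
Iterating proves the second bound.
\end{proof}

Fix $\delta\in(0,1)$. Until part (i) is proved, constants depend only on $L,R,\kappa,\delta$. The next proposition is the main step.

\begin{proposition}\label{Pstep}
Let $F$ be as in (\ref{Fcav}), with $\Theta$ being $\delta m$-strongly convex, and let $\delta\sqrt m\le\sigma\le(1+L)\sqrt m$. Let $F$, $g$ and $(x,y)\sim\rho$ be independent. There is a deterministic $\chi\in[0,\kappa/\delta]$ such that, for every $s\in[0,L]$ and $\sigma'=(\sigma^2+s^2)^{1/2}$,
\begin{align*}
&\E\min_f\{F(f)+\ell(y,f(x))-\sigma\ip gf\}\\
&\qquad=\E\min_f\{F(f)+\cE^\chi(f)-\sigma'\ip gf\}+\frac{s^2\chi}2+O(\varepsilon_m),
\end{align*}
where $\varepsilon_m=(\nu(V)+m^{-1/4})^{1/2}$.
\end{proposition}

\begin{proof}
Let $\Lambda(h)=\max_f\{\ip hf-F(f)\}$. The maximizer $\theta(h)=\nabla\Lambda(h)$ has norm at most $R$ and is $(\delta m)^{-1}$-Lipschitz. So $J(h)=\nabla^2\Lambda(h)$ exists almost everywhere, and $0\le J\le(\delta m)^{-1}I$. Put
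$$
h=\sigma g,\qquad\chi=\E\tr J(h).
$$
Gaussian integration by parts gives $\E\ip g{\theta(h)}=\sigma\chi$.

\emph{Step 1: the trace concentrates.} For a Lipschitz map $v:\mathbf R^p\to\mathbf R^p$, the second-order Stein identity \cite{BeZ} states that
$$
\E(\ip g{v(g)}-\operatorname{div}v(g))^2=\E\|v(g)\|^2+\E\tr\big((\nabla v(g))^2\big).
$$
For $v(g)=\theta(\sigma g)$, the right side is at most $R^2+\sigma^2p/(\delta m)^2\le C$. Next, with $a=m^{1/4}$,
$$
\Big|\ip g{\theta(h)}-\frac{\Lambda((\sigma+a)g)-\Lambda(\sigma g)}a\Big|\le\frac{a\|g\|^2}{2\delta m}.
$$
Both values of $\Lambda$ have variance at most $Cm$, by Lemma \ref{Lconc} for fixed $g$ and the Poincar\'e inequality in $g$. Hence $\E|\ip g{\theta(h)}-\sigma\chi|\le Cm^{1/4}$. Combining the two estimates and dividing by $\sigma$, we get
$$
\E|\tr J(h)-\chi|\le Cm^{-1/4}.
$$

\emph{Step 2: the curvature is almost constant along the new sample.} Write $\phi=\phi(x)$ and $X(h)=|\ip\phi{J(h)\phi}-\chi|$. Since $\phi$ is independent of $J(h)$, (\ref{nu}) and Step 1 give $\E X(h)\le C\varepsilon_m^2$. We claim that
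\begin{equation}\label{shift}
\E X(h+a\phi)\le C\varepsilon_m,\qquad|a|\le L.
\end{equation}
Condition on $F$ and $\phi$, and suppose that $|\phi|^2\le2p$. Then $X\le2\kappa/\delta$. The law of $h+a\phi$ has a density with respect to that of $h$, with second moment
$$
\exp(a^2|\phi|^2/\sigma^2)\le\exp(2\kappa L^2/\delta^2).
$$
By the Cauchy--Schwarz inequality, this event contributes at most $C(\E X(h))^{1/2}$ to (\ref{shift}). If $|\phi|^2>2p$, then $X\le|\phi|^2/(\delta m)\le2(|\phi|^2-p)/(\delta m)$. By (\ref{nu}) with $A=I$, this event contributes at most $C\nu(V)$. This proves (\ref{shift}).

\emph{Step 3: adding the sample.} By Fubini's theorem, almost surely $\theta$ is differentiable at $h+a\phi$ for almost all $a$. Taylor's formula then gives
$$
\sup_{|u|\le L}\Big|\Lambda(h+u\phi)-\Lambda(h)-u\ip{\theta(h)}\phi-\frac{\chi u^2}2\Big|\le L\int_{-L}^LX(h+a\phi)\,da .
$$
By Fenchel duality,
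$$
\min_f\{F(f)+\ell(y,f(x))-\ip hf\}=\max_{|u|\le L}\{-\Lambda(h+u\phi)-\ell^*(y,-u)\}.
$$
In view of (\ref{dual}) and (\ref{shift}), the expectation of this quantity is
\begin{equation}\label{common}
-\E\Lambda(h)+\E\,\cE^\chi(\theta(h))+O(\varepsilon_m).
\end{equation}

\emph{Step 4: adding the population term.} The function $\cE^\chi$ is $L$-Lipschitz and $F$ is $\delta m$-strongly convex. Therefore
$$
\min_f\{F(f)+\cE^\chi(f)-\sigma'\ip gf\}=-\Lambda(\sigma'g)+\cE^\chi(\theta(\sigma'g))+O(1/m).
$$
Since $\sigma'-\sigma\le C/\sqrt m$, we have $\E\|\theta(\sigma'g)-\theta(h)\|\le C/m$ and
$$
\E\Lambda(\sigma'g)-\E\Lambda(h)=(\sigma'-\sigma)\sigma\chi+O(1/m)=s^2\chi/2+O(1/m).
$$
Comparing with (\ref{common}) completes the proof.
\end{proof}

\begin{proof}[Proof of part (i)]
By Lemma \ref{Lconc}, $\operatorname{Var}T_\z\to0$. Adding $\delta\|f\|^2/2$ to $\Omega$ changes both minima by at most $\delta R^2/2$. Since $\delta$ is arbitrary, it suffices to prove, for $\delta$-strongly convex $\Omega$, that
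$$
|\E T_\z-\E\min\cA_g|\le2\delta R\sqrt\kappa+o(1).
$$
For numbers $s_j\in[0,L]$ and $\chi_j\ge0$, put $\sigma_i^2=\delta^2m+\sum_{j\le i}s_j^2$ and
$$
\Phi_i=\E\min_f\Big\{\sum_{j>i}\ell(y_j,f(x_j))+\sum_{j\le i}\cE^{\chi_j}(f)+m\Omega(f)-\sigma_i\ip gf\Big\}.
$$
We choose these numbers recursively. At step $i$, apply Proposition \ref{Pstep} with $I=\{j:j>i\}$, $\Theta=\sum_{j<i}\cE^{\chi_j}+m\Omega$ and $\sigma=\sigma_{i-1}$. It provides $\chi_i$. We may then choose any $s_i\in[0,L]$, and
$$
\Phi_{i-1}=\Phi_i+s_i^2\chi_i/2+O(\varepsilon_m).
$$
Let $\bar s^2=m^{-1}\sum_is_i^2$. Both $\sigma_0$ and $\sigma_m-\bar s\sqrt m$ lie in $[0,\delta\sqrt m]$. Summing over $i$ shows that $\E T_\z$ is within $2\delta R\sqrt\kappa+O(\varepsilon_m)$ of
\begin{equation}\label{identity}
Y:=\E\min_f\Big\{\frac1m\sum_{i=1}^m\Big(\cE^{\chi_i}(f)+\frac{s_i^2\chi_i}2\Big)+\Omega(f)-\bar s\,r_g(f)\Big\}.
\end{equation}

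\emph{Lower bound.} Take all $s_i$ equal to $s$. Since $\|w\|^2/(2\chi)+s^2\chi/2\ge s\|w\|$, we have $Y\ge\E H_g(s)$, where
$$
H_g(s):=\inf_{f,w}\{\cE(f+w)+s(\|w\|-r_g(f))+\Omega(f)\}.
$$
The expression in braces is convex in $(f,w)$ and affine in $s$. By the minimax theorem, $\max_{0\le s\le L}H_g(s)=\min\cA_g$. Each $H_g(s)$ is $LR/\sqrt m$-Lipschitz in $g$, and so has variance at most $L^2R^2/m$. Also,
$$
H_g(s)\le H_g(s')+(s'-s)R\|g\|/\sqrt m,\qquad s\le s'.
$$
Using a grid of about $m^{1/4}$ points, we get $\E\max_sH_g(s)\le\max_s\E H_g(s)+o(1)$. The best $s$ therefore gives $Y\ge\E\min\cA_g-o(1)$.

\emph{Upper bound.} Let $f_g=\arg\min\cA_g$ and $r=r(g)=r_g(f_g)$. We first show that $r$ concentrates. If $\|g-g'\|=a\sqrt m$, then $|\cA_g-\cA_{g'}|\le LRa$ on the domain of $\Omega$. Strong convexity gives $\|f_g-f_{g'}\|^2\le Ca$, and hence
$$
|r(g)-r(g')|\le Ra+C\sqrt a\,\|g\|/\sqrt m .
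$$
Let $r_0$ be a median of $r$. By Gaussian concentration, the distances from $g$ to the sets $\{r\le r_0\}$ and $\{r\ge r_0\}$ have bounded second moments. Thus $\E(r-r_0)^2\le Cm^{-1/2}$.

Given $\chi_i$, let $u_i(g,x,y)$ be a maximizer in (\ref{dual}) for $\chi=\chi_i$ and $t=f_g(x)$. Choose $s_i=(\E\|u_i\|^2)^{1/2}\le L$, where the expectation is over $g$. By (\ref{prox}), for every real $w$,
$$
\ell_{\chi_i}(y,t)+\chi_iu_i^2/2\le\ell(y,t+w)+u_iw .
$$
Integrate over $\rho$, take the infimum over $\|w\|\le r_+$, and average over $g$. This gives
$$
\E\,\cE^{\chi_i}(f_g)+\frac{s_i^2\chi_i}2\le\E\inf_{\|w\|\le r_+}\cE(f_g+w)+s_i(\E r_+^2)^{1/2}.
$$
Now insert $f=f_g$ in (\ref{identity}). Since $m^{-1}\sum_is_i\le\bar s\le L$, formula (\ref{A2}) yields
$$
Y\le\E\min\cA_g+L\big((\E r_+^2)^{1/2}-\E r_+\big)=\E\min\cA_g+o(1).
$$
This proves (i). All the estimates are uniform in $\Omega$.
\end{proof}

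\begin{proof}[Proof of part (ii)]
Fix $t\in(0,1)$, and put $C_\gamma=1+1/(2\gamma)$. We first show that, uniformly over $t$-Lipschitz functions $\Psi$ on $V$,
\begin{equation}\label{pert}
\E\min(\cA_g+\Psi)\le\E\min(\cE_\z+\Omega+\Psi)+2C_\gamma t^2+o(1).
\end{equation}
Let $\Psi^+(f)=\sup_h\{\Psi(h)-\frac\gamma2\|f-h\|^2\}$. Then $0\le\Psi^+-\Psi\le t^2/(2\gamma)$, and $\Psi^++\frac\gamma2\|\cdot\|^2$ is convex. Write $f=f^0+f^\perp$ with $f^0\in V_0$ and $f^\perp\perp V_0$. Take a $t$-net of the ball of radius $R$ in $V_0$, with $N\le(1+2R/t)^{\dim V_0}=e^{o(m)}$ points. For each point $e$ of the net, put
$$
\Omega_e(f)=\Omega(f)+\Psi^+(e+f^\perp)\quad\text{if }\|f^0-e\|\le t,
$$
and $\Omega_e(f)=\infty$ otherwise. Discard those $\Omega_e$ that are identically infinite. The others satisfy (A2), by the assumption on $\Omega$. Wherever $\Omega_e$ is finite, it is within $C_\gamma t^2$ of $\Omega+\Psi$, and the domains of the $\Omega_e$ cover that of $\Omega$.

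Let $T_e=\min(\cE_\z+\Omega_e)$. Part (i) gives
$$
\E\min(\cA_g+\Psi)\le\min_e\E T_e+C_\gamma t^2+o(1).
$$
The exponential bound of Lemma \ref{Lconc} gives
$$
\min_e\E T_e\le\E\min_eT_e+B\sqrt{2m^{-1}\log N}.
$$
These two inequalities prove (\ref{pert}). Evaluating its right side at $f_\z$ and using (i), we obtain
\begin{equation}\label{pert2}
\E\min(\cA_g+\Psi)-\E\min\cA_g-\E\Psi(f_\z)\le2C_\gamma t^2+o(1).
\end{equation}

Consider the cost
$$
\mathcal C(f,g)=\min_{f'}\{\cA_g(f')-\min\cA_g+t\|f-f'\|\}.
$$
It is continuous, $t$-Lipschitz in $f$, and bounded for $\|f\|\le R$. By Kantorovich duality \cite[Theorem 5.10]{Villani}, the minimum of $\E\,\mathcal C(f_\z,g)$ over all couplings equals the supremum of $\E b(g)-\E\Psi(f_\z)$ over pairs with $b(g)-\Psi(f)\le\mathcal C(f,g)$. We may replace $\Psi$ by $\sup_g\{b(g)-\mathcal C(\cdot,g)\}$, which is $t$-Lipschitz. The constraint implies $b(g)\le\min(\cA_g+\Psi)-\min\cA_g$. By (\ref{pert2}), there are therefore a coupling and a random $f'$ with
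$$
\E[\cA_g(f')-\min\cA_g]+t\,\E\|f_\z-f'\|\le2C_\gamma t^2+o(1).
$$
We extend the coupling to $\z$ through its conditional law given $f_\z$. Letting $t\to0$ slowly proves the claim. If $V_0=\{0\}$, then $\cA_g$ is $\gamma$-strongly convex, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

We first analyze $\mathcal F$. We then solve the equivalent problem on $V$, and finally remove the degrees above $k$. Constants depend only on $k,\lambda,c,L$, and $o(1)$ denotes convergence to zero in probability.

Put $\tilde\ell=\ell_{\zeta/\lambda}$, and let $\tilde\cE$ be its generalization error. By assumption, $\tilde\ell'$ is $\beta$-Lipschitz with $\beta\le C$. Define the operator $\Gamma$ on $V$ by $\ip f{\Gamma f}=\frac\lambda m\|f\|_K^2$, so that $\Gamma=\gamma I$ on $\mathbf H_k^d$. Let $\pi_V$ be the orthogonal projection onto $V$.

\begin{lemma}\label{Lkkt}
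$\mathcal F$ has a unique minimizer $(f_*,\tau)$, and $\|f_*\|\le C$. There is $\chi>0$ such that $u=-\tilde\ell_\chi'(y,f_*(x)+\tau G)$ and $s=(\E u^2)^{1/2}$ satisfy
\begin{equation}\label{kkt}
\Gamma f_*=\pi_Vu,\qquad\gamma\tau=\E[uG]+s/\sqrt\alpha,\qquad\chi s=\tau/\sqrt\alpha .
\end{equation}
Moreover, $\tau,s,\chi\in[1/C,C]$.
\end{lemma}

\begin{proof}
In this proof, norms and inner products also average over $G$. By (\ref{N}),
$$
\mathcal F(f,\tau)\ge c\|f\|-C-C\tau+\gamma\tau^2/2,
$$
while $\mathcal F(0,0)\le L$. So the convex problem in $(f,\tau,w)$ has a solution, with $\|f_*\|,\tau\le C$. The pair $(f_*,\tau)$ is unique by strict convexity of the quadratic terms.

The constraint $\|w\|\le\tau/\sqrt\alpha$ satisfies Slater's condition. Let $s\ge0$ be its multiplier, and put $u=-\tilde\ell'(y,f_*+\tau G+w)$. The optimality conditions are the first two equations of (\ref{kkt}), together with
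\begin{equation}\label{slack}
\|u\|\le s,\qquad\ip uw=s\|w\|=s\tau/\sqrt\alpha .
\end{equation}
We have $|\E[uG]|\le s$. Comparing $u$ with $-\tilde\ell'(y,f_*)$, which does not depend on $G$, we also have $|\E[uG]|\le\beta(\tau+\|w\|)$. The second equation of (\ref{kkt}) now shows that $\tau\le Cs$ and $s\le C\tau$.

Let $v=f_*+\tau G+w+\zeta u/\lambda$. Then $-u\in\partial\ell(y,v)$ by (\ref{prox}). So (\ref{N}) and convexity give
$$
c\le L\|v-f_*\|+\|u\|(\|v\|+L)\le C(\tau+s).
$$
Hence $\tau,s\in[1/C,C]$. Now (\ref{slack}) forces $\|u\|=s$ and $w=\chi u$, with $\chi=\tau/(s\sqrt\alpha)$. By (\ref{prox}), $u$ has the stated form.
\end{proof}

Let $V_0=V\cap\Pi_{k-1}^d$, so that $\dim V_0=o(m)$ and $p/D_k\to1$. We realize $\xi$ as $D_k^{-1/2}$ times the component of $g$ in $\mathbf H_k^d$. Then $\|g/\sqrt m-\xi/\sqrt\alpha\|=o(1)$, and each $\xi(x)$ is standard normal. If $\psi(x,y,\cdot)$ is $C$-Lipschitz, then $\int\psi(x,y,\xi(x))\,d\rho$ is a $C/\sqrt{D_k}$-Lipschitz function of $g$. Therefore
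\begin{equation}\label{lln}
\mathbf P\Big\{\Big|\int\psi(x,y,\xi(x))\,d\rho-\E\psi(x,y,G)\Big|>\varepsilon\Big\}\le2e^{-\varepsilon^2D_k/(2C^2)}.
\end{equation}
Put $\theta=f_*+\tau\xi$ and $U=-\tilde\ell_\chi'(y,\theta(x))$. The next lemma shows that $\theta$ almost satisfies the optimality conditions of the equivalent problem.

\begin{lemma}\label{Lstat}
We have $\|U\|=s+o(1)$, $r_g(\theta)=\chi s+o(1)$, and
\begin{equation}\label{proj}
\big\|\pi_VU-\pi_Vu-\E[uG]\,\xi\big\|=o(1).
\end{equation}
Consequently, $\|\Gamma\theta-\pi_VU-sg/\sqrt m\|=o(1)$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{lln}), and the second from $\|\xi\|=1+o(1)$ and (\ref{kkt}). For (\ref{proj}), expand in orthonormal Hermite polynomials:
$$
\E[u\,|\,x,G]=\sum_{l\ge0}b_l(x)h_l(G),\qquad\sum_lb_l(x)^2\le L^2.
$$
Then $\pi_Vu=\pi_Vb_0$ and $\E[uG]=\int b_1d\omega$. Put $a=b_1-\int b_1d\omega$ and $Z(x,x')=\ip{\phi(x)}{\phi(x')}$. The expected square of the left side of (\ref{proj}) is
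$$
\iint Z(x,x')\Big(a(x)a(x')P_k(x\cdot x')+\sum_{l\ge2}b_l(x)b_l(x')P_k(x\cdot x')^l\Big)d\omega\,d\omega .
$$
We have $\iint Z^2=p$, $\iint P_k^2=1/D_k$ and $|P_k|\le1$. By Lemma \ref{Lhyp}, the terms with $l\ge2$ contribute at most
$$
L^2\iint|Z|P_k^2\le C\sqrt p/D_k\to0.
$$
Let $A=\int a\,\phi\phi^Td\omega$, so that $\|A\|_{op}\le2L$. By the addition formula, the remaining term is at most $\tr(A^2)/D_k$. Since $a$ has mean zero,
$$
\tr(A^2)=\int a\,\big(\ip\phi{A\phi}-\tr A\big)\,d\omega\le4L^2p\,\nu(V).
$$
Lemma \ref{Lnu} now gives (\ref{proj}). The last claim follows from (\ref{kkt}).
\end{proof}

Fix a constant $R\ge\|f_*\|+\tau+2$. With probability tending to one, $\|\theta\|\le R-1$. Let $\cA_g$ be formed with the loss $\tilde\ell$ and with $\Omega(f)=\frac12\ip f{\Gamma f}$ on the ball $\|f\|\le R$.

\begin{proposition}\label{Pstab}
If $\cA_g(f')\le\min\cA_g+o(1)$, then $\|f'-\theta\|=o(1)$.
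\end{proposition}

\begin{proof}
Let $v=\theta+\chi U$, so that $U=-\tilde\ell'(y,v)$. Put $a_*=\tilde\cE(v)+\Omega(\theta)$. By Lemma \ref{Lstat}, $\cA_g(\theta)\le a_*+o(1)$.

Put $\Delta=f'-\theta$ and $r=r_g(f')$. Let $w$, with $\|w\|\le r_+$, attain the infimum in (\ref{A2}) for $f'$. Expanding around $v$ and $\theta$ and using Lemma \ref{Lstat}, we find
\begin{align*}
\cA_g(f')-a_*={}&\big[\tilde\cE(f'+w)-\tilde\cE(v)+\ip U{f'+w-v}\big]+\tfrac12\ip\Delta{\Gamma\Delta}\\
&+\big[\|U\|r_+-\ip Uw\big]+(L-\|U\|)r_-+o(1).
\end{align*}
The four terms are nonnegative, so each is $o(1)$. The second shows that $\|\Delta-\Delta_0\|=o(1)$, where $\Delta_0$ is the component of $\Delta$ in $V_0$. Hence $r=\chi s+o(1)$. Since $s\ge1/C$, the third then gives $\|w-\chi U\|=o(1)$. The first becomes
$$
\tilde\cE(v+\Delta_0)-\tilde\cE(v)+\ip U{\Delta_0}=o(1).
$$

By the definition of the envelope and (\ref{prox}),
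$$
\tilde\cE(v+\Delta_0)-\tilde\cE(v)\ge\int\big[\tilde\ell_\chi(y,\theta+\Delta_0)-\tilde\ell_\chi(y,\theta)\big]\,d\rho .
$$
The integral is $L$-Lipschitz in $\Delta_0$. For fixed $\varepsilon$, the ball of radius $2R$ in $V_0$ has an $\varepsilon$-net of size $e^{o(D_k)}$. By (\ref{lln}), we may therefore replace $\xi(x)$ by $G$ in the integral, uniformly in $\Delta_0$. By (\ref{proj}), we may replace $\ip U{\Delta_0}$ by $\E[u\Delta_0]$. With $H(y,t)=\E_G\tilde\ell_\chi(y,t+\tau G)$, we obtain
\begin{equation}\label{breg}
\int\big[H(y,f_*+\Delta_0)-H(y,f_*)-H'(y,f_*)\Delta_0\big]\,d\rho\le o(1).
\end{equation}

It remains to bound the left side from below. Write $\Delta_0=\|\Delta_0\|e$ with $\|e\|=1$. Since $|H-\ell|\le C$, condition (\ref{N}) provides a constant $T\ge2R$ such that
$$
\int\big[H(y,f_*+Te)+H(y,f_*-Te)-2H(y,f_*)\big]\,d\rho\ge2 .
$$
The integrand lies between $0$ and $2LT|e|$. So for a large constant $T'$, its integral over the set $S=\{|f_*|+T|e|\le T'\}$ is at least $1$. Since $0\le\tilde\ell_\chi''\le\beta$, a shift of $G$ and the Cauchy--Schwarz inequality give
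$$
H''(y,t)\le\big(\beta H''(y,t')\big)^{1/2}e^{(t-t')^2/(2\tau^2)}.
$$
Put $\varkappa(y)=\inf_{|t|\le T'}H''(y,t)$. It follows that
$$
1\le C\int_Se^2\varkappa^{1/2}d\rho\le C\Big(\int_Se^2\varkappa\,d\rho\Big)^{1/2}.
$$
The left side of (\ref{breg}) is at least $\frac12\|\Delta_0\|^2\int_Se^2\varkappa\,d\rho\ge\|\Delta_0\|^2/C$. Hence $\|\Delta_0\|=o(1)$.
\end{proof}

We can now finish the proof of Theorem \ref{T2}. Write $f_{\z,\lambda}=f^-+f^+$, where $f^-\in V$ and $f^+$ contains the degrees above $k$. Comparison with $f=0$ in (\ref{KM}) gives
$$
\E\|f^+\|^2\le\frac{\E\|f^+\|_K^2}{D_{k+1}}\le\frac{2Lm}{\lambda D_{k+1}}\to0 .
$$
Let $W=\sum_{j>k}\mu_jW_j$. For $j>2k$, the expected squared Frobenius norm of $W_j-I$ is at most $m^2/D_{2k+1}\to0$. Using Lemma \ref{Lgram} for $k<j\le2k$, we get $\E\|W-\zeta I\|_{op}\to0$.

Fix $f\in V$, and minimize the objective of (\ref{KM}) over the degrees above $k$. By duality, the result is
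$$
\frac1m\max_{|u_i|\le L}\Big\{-\sum_{i=1}^m\big(u_if(x_i)+\ell^*(y_i,-u_i)\big)-\frac{u^TWu}{2\lambda}\Big\}+\frac12\ip f{\Gamma f}.
$$
This is a strictly convex function of $f$, minimized at $f^-$. By (\ref{dual}), its first term differs from $\frac1m\sum_i\tilde\ell(y_i,f(x_i))$ by at most $L^2\|W-\zeta I\|_{op}/(2\lambda)$. So its minimizer $f^R$ over the ball $\|f\|\le R$ satisfies the hypothesis of Theorem \ref{T1}(ii) for the loss $\tilde\ell$. That theorem and Proposition \ref{Pstab} give a coupling with $\|f^R-\theta\|=o(1)$. With probability tending to one, $f^R$ is interior to the ball, and then $f^R=f^-$. This proves (\ref{main2}).

Formula (\ref{test}) follows from (\ref{lln}). Since $\tau\ge1/C$, the variable $y(f_*(x)+\tau G)$ has a bounded density when $y=\pm1$. Approximating the misclassification loss from above and below by Lipschitz functions completes the proof. \qed

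\subsection{Proof of Theorem \ref{T3}}

Constants now depend only on $M,R,c$. For case (a) we need a lower Marcinkiewicz--Zygmund inequality with little oversampling. Results of this kind are due to Yaskov \cite{Yaskov2}; we include a proof of the version we use.

\begin{lemma}\label{LMZ}
In case (a), let $\lambda_{\min}$ be the minimum of $\frac1m\sum_if(x_i)^2$ over $f\in V$ with $\|f\|=1$. Then $\lim_{t\to0}\limsup\mathbf P\{\lambda_{\min}<t\}=0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Let $m_1=\lfloor(1-c/2)m\rfloor$, $S=\sum_{i\le m_1}\phi(x_i)\phi(x_i)^T$ and $Q=(S+\varepsilon mI)^{-1}$. Define $Q_i$ in the same way without the $i$th term, and put $a_i=\ip{\phi(x_i)}{Q_i\phi(x_i)}$. The Sherman--Morrison formula gives
$$
p\ge\tr(QS)=\sum_{i\le m_1}\frac{a_i}{1+a_i},\qquad\E|a_i-\tr Q|\le\frac{p\,\nu(V)+1}{\varepsilon m}.
$$
So $\tr Q\le3/c$ with probability tending to one. On this event, the span $V_1$ of the eigenvectors of $S$ with eigenvalue at most $\varepsilon m$ has dimension at most $6\varepsilon m/c$.

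A unit vector $f$ with $\operatorname{dist}(f,V_1)>\sqrt\varepsilon$ satisfies $\ip f{Sf}\ge\varepsilon^2m$. For the other unit vectors we use the remaining $m_2=m-m_1$ samples. By symmetrization and contraction, conditionally on $V_1$,
$$
\E\sup_f\Big(\int|f|\,d\rho_X-\frac1{m_2}\sum_{i>m_1}|f(x_i)|\Big)\le\frac{2(\sqrt{\dim V_1}+\sqrt{\varepsilon p})}{\sqrt{m_2}}\le C\sqrt\varepsilon .
$$
H\"older's inequality gives $\int|f|\,d\rho_X\ge c^2$. By Markov's inequality, $\lambda_{\min}\ge\min\{\varepsilon^2,c^5/8\}$ with probability at least $1-C\sqrt\varepsilon-o(1)$.
\end{proof}

\emph{The scalar equations.} By Gaussian integration by parts, $\varrho(\tau,b):=\E r_g(f_{\tau,b})/\tau$ equals $1/m$ times the expected divergence of the proximal map of $\Omega/b$. Hence $0\le\varrho\le1-c$ in case (a), and $0\le\varrho\le b/c^2$ in case (b). Put $b_0=c^2/2$. The continuous map
$$
(\tau,b)\mapsto\big((\E\|y-f_{\tau,b}\|^2)^{1/2},\ \max\{b_0,1-\varrho(\tau,b)\}\big)
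$$
sends $[\tau_0,M+R]\times[b_0,1]$ into itself, so it has a fixed point. Since $1-\varrho(\tau,b_0)\ge b_0$, this point solves (\ref{SE}). The same bounds show that every solution lies in this rectangle.

Fix a solution, and write $f_*=f_{\tau,b}$ and $s=b\tau$. The map $g\mapsto f_*$ is $\tau/\sqrt m$-Lipschitz. By the Poincar\'e inequality and (\ref{SE}),
\begin{equation}\label{conc3}
\|y-f_*\|=\tau+o(1),\qquad r_g(f_*)=(1-b)\tau+o(1).
\end{equation}

\emph{The equivalent problem.} For a large fixed $L$, take the Huber loss
$$
\ell(y,t)=\max_{|u|\le L}\{u(y-t)-u^2/2\},
$$
and form $\cA_g$ with this loss and $\Omega$. Given $f$ with $\|f\|\le R$, let $u$ be the truncation of $s(y-f)/\|y-f\|$ to $[-L,L]$. By the $L^4$ bound, truncation changes this function by at most $C/L$ in norm. Inserting $u$ in the definition of $\ell$ gives
$$
\cA_g(f)\ge\mathcal Q(f)-C/L,\qquad\mathcal Q(f):=s\|y-f\|-s^2/2-s\,r_g(f)+\Omega(f).
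$$
Taking $w=(1-b)(y-f_*)$ in (\ref{A}) and using (\ref{conc3}), we get
$$
\cA_g(f_*)\le s^2/2+\Omega(f_*)+o(1)=\mathcal Q(f_*)+o(1).
$$
Since $\|y-f\|=(\tau_0^2+\|f-f_V\|^2)^{1/2}$, the function $\mathcal Q$ is $(1/C)$-strongly convex on the ball. By the definition of $f_*$, it has the subgradient
$$
b\big(\tau/\|y-f_*\|-1\big)(f_*-f_V)
$$
at $f_*$, whose norm is $o(1)$. Let $f_g$ minimize $\cA_g+\frac\varepsilon2\|\cdot\|^2$. Then $\cA_g(f_g)\le\cA_g(f_*)+\varepsilon R^2/2$, and therefore
\begin{equation}\label{last}
\|f_g-f_*\|^2\le C(\varepsilon+1/L)+o(1).
\end{equation}

\emph{Return to least squares.} Use the penalty $\Omega+\frac\varepsilon2\|\cdot\|^2$, and let $f^H$ and $f^\varepsilon$ be the estimates for the Huber loss and the square loss. By Theorem \ref{T1}(ii), there is a coupling with $\E\|f^H-f_g\|\to0$.

Replace the Huber terms by squares one at a time. At step $i$, let $e_i$ be the residual at $(x_i,y_i)$ of the minimizer computed without the $i$th term. Adding that term cannot increase the size of the residual. So the replacement leaves the minimum unchanged if $|e_i|\le L$, and otherwise increases it by at most $e_i^2/(2m)$. Since $\E e_i^4\le C$, the expected total increase is at most $C/L^2$. The Huber objective is $\varepsilon$-strongly convex and lies below the least squares objective. Hence
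$$
\E\|f^\varepsilon-f^H\|^2\le C/(\varepsilon L^2).
$$
Finally, $f^\varepsilon$ minimizes (\ref{LS}) up to $\varepsilon R^2/2$. So $\|f_\z-f^\varepsilon\|^2$ is at most $\varepsilon R^2/\lambda_{\min}$ in case (a), and at most $\varepsilon R^2/c$ in case (b).

All these functions lie in the ball of radius $R$. Combine the last estimates with (\ref{last}) and Lemma \ref{LMZ}, and let $m\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. The minimum of $\E\|f_\z-f_*\|$ over all couplings tends to zero. The last assertion of Theorem \ref{T3} follows from (\ref{conc3}). \qed

\section{Conclusion and discussion}

We have shown that concentration of quadratic forms is enough for an exact description of convex empirical risk minimization. For spherical data in high dimension, this has two consequences. Firstly, the test errors of kernel machines with convex losses are given, at every polynomial scale, by the deterministic convex problem (\ref{F}). Secondly, the error of $l^q$ kernel regularization is given by two scalar equations. Methods that share a learning rate can thus be compared through their actual errors.

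We close with a remark on what is not covered.

\begin{remark}
The proof uses convexity, and it uses that the penalty does not depend on the sample. It therefore covers neither $0<q<1$ nor the variant in \cite{Lin} whose $l^q$-penalized centers are the labeled points themselves, although centers taken from a separate part of the data are allowed. Lemma \ref{Lnu} requires $d\to\infty$, so our results complement the rates known in fixed dimension. Finally, the constant in (\ref{shift}) is exponential in $\delta^{-2}$, and we have not tried to obtain a sharp speed of convergence.
\end{remark}

\end{document}
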